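\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\nf}[1]{(#1){\downarrow}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\MP}{\mathit{MP}}

\title{On the Number of Fixed Points of a String:\\ The Length-Reducing Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a string $\alpha$ modulo a string rewriting system is a string $W$ such that $\alpha W$ is congruent to $W$. We ask how many fixed points are needed to generate all the others by right multiplication. For finite, length-reducing and convergent systems we prove the following:
(i) when the system is fixed, polynomially many suffice, and they can be listed in polynomial time;
(ii) the degree of the polynomial is $O(\delta\log\rho)$, where $\delta$ is the length of the longest left-hand side and $\rho$ is the size of the system, and this order is attained;
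(iii) when the system is fixed, the conjugacy problem, previously known to be in NP, is decidable in polynomial time; and
(iv) when the system is part of the input and $\delta\ge3$ is fixed, the fixed point and conjugacy problems are decidable in time $L^{O(\log L)}$ on inputs of size $L$, but not in time $L^{o(\log L)}$ unless the Exponential Time Hypothesis fails.
\end{abstract}

\noindent\textbf{Keywords:} fixed point problem, conjugacy problem, convergent string rewriting systems, Church--Rosser Thue systems.

\section*{Introduction}

In unification theory one asks whether an equation has a solution, and then how many solutions are needed to describe them all. Ak\c{c}am, Cornell, Hono, Narendran and Pulver~\cite{ACHNP} study the first question for several problems dual to unification. One of these is the \emph{Fixed Point} (FP) problem, which models the search for an expression whose value is preserved by the body of a loop. They point out that fixed points need not be unique. The second question does not seem to have been asked for FP, and it is the subject of this paper.

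Any function of an invariant is again an invariant. For strings this says that if $W$ is a fixed point, then so is $WZ$. We therefore count the \emph{minimal} fixed points: the irreducible ones that have no fixed point as a proper prefix. Table~\ref{tab:count} gives the answer for the four classes of systems considered in~\cite{ACHNP}. Here $\delta$ is the length of the longest left-hand side, $\rho$ is the size of the system, and $\Sigma$ is the alphabet.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}\hline
Convergent & Length-reducing & Dwindling & Monadic\\ \hline
can be infinite & \fbox{$(\delta n)^{O(\delta\log\rho)}$, attained} & $\le 1$ & \fbox{$\le(\delta+1)(|\Sigma|+1)$}\\ \hline
\end{tabular}
\caption{Number of minimal fixed points of a string of length $n$. All systems are finite and convergent. New results are boxed.}
\label{tab:count}
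\end{table}

The main case is that of length-reducing systems, for which FP is listed as NP-complete in~\cite{ACHNP}. That entry goes back to work on the more general \emph{conjugacy problem}. Narendran and Otto~\cite{NO85} proved that conjugacy is decidable in nondeterministic linear time for each finite, length-reducing and convergent system. They obtained polynomial time when all right-hand sides are empty. Narendran, Otto and Winklmann~\cite{NOW84} proved NP-completeness when the system is part of the input, and it is observed in~\cite{AHN} that their proof covers FP. Polynomial-time algorithms for FP are known for monadic systems~\cite{OND98} and for dwindling systems~\cite{ACHNP}. Cyclic rewriting decides conjugacy under additional hypotheses~\cite{Cho,DDM}. For an arbitrary fixed length-reducing convergent system, we know of no earlier improvement on the bound of~\cite{NO85} for either problem.

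Our counting argument is constructive, and it puts both problems in P for \emph{every} such system (Table~\ref{tab:time}). By contrast, the common term problem, which asks for $W$ with $\alpha W$ congruent to $\beta W$, is undecidable for some fixed system of this class~\cite{OND98}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}\hline
 & System fixed & Only $\delta$ fixed & Nothing fixed\\ \hline
FP & \fbox{P} & \fbox{time $L^{O(\log L)}$} & NP-complete\\
Conjugacy & \fbox{P} & \fbox{time $L^{O(\log L)}$} & NP-complete\\ \hline
\end{tabular}
\caption{Complexity for finite, length-reducing and convergent systems, on inputs of size $L$. New results are boxed.}
\label{tab:time}
\end{table}

One ingredient comes from Dahlhaus and Warmuth~\cite{DW86}, who used paths of logarithmic length in derivation graphs to parse growing context-sensitive languages in polynomial time. Lemma~\ref{lem:depth} adapts that idea. In our setting part of the string being reduced is unknown, and it may be as long as the input or longer. We deal with this by multiplying it many times by the known string, so that the unknown letters can account for only a few of the steps. We then show that a single short path in the rightmost reduction determines everything to its left.

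\section*{Notation and Preliminaries}

We follow~\cite{BO93}. A string rewriting system (SRS) $R$ over a finite alphabet $\Sigma$ is a set of rules $l\to r$. It induces the reduction $xly\to xry$ and the congruence $\approx$ generated by this reduction. An occurrence of a left-hand side (lhs) is a \emph{redex}, and a string without redexes is \emph{irreducible}. If $R$ is \emph{convergent}, i.e., terminating and confluent, each string $w$ is congruent to a unique irreducible string $w{\downarrow}$. The empty string is $\lambda$, and $w_{[1:j]}$ is the prefix of $w$ of length $j$. An SRS is
\begin{itemize}
\item[-] \emph{length-reducing} if $|l|>|r|$ for each rule $l\to r$;
\item[-] \emph{monadic} if it is length-reducing and $|r|\le1$ for each rule;
\item[-] \emph{dwindling} if $r$ is a proper prefix of $l$ for each rule.
\end{itemize}

Except in Example~1, $R$ is finite, length-reducing and convergent. We write $\delta$ for the largest length of an lhs and $\rho$ for $\sum_{l\to r}(|l|+|r|)$, raising each to $2$ if it is smaller.

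We may assume that no lhs contains the lhs of another rule as a substring. Indeed, deleting such a rule does not change the set of irreducible strings, so it changes neither the normal forms nor the congruence. Under this assumption redexes are never nested. The redex that starts furthest to the right is thus unique, and it also ends furthest to the right. We write $\Rightarrow$ for the step that contracts this \emph{rightmost} redex. Two facts are immediate:
\begin{itemize}
\item[(R1)] If $V\Rightarrow V'$, then $UV\Rightarrow UV'$.
\item[(R2)] If the rightmost redex of $PS$ lies inside $P$, it is the rightmost redex of $P$.
\end{itemize}

We follow individual occurrences of letters, called \emph{tokens}, through a reduction. A step $xly\to xry$ \emph{consumes} the tokens of $l$ and \emph{creates} $|r|$ new tokens. The tokens of $x$ and $y$ persist.

\section*{Motivation and Problem Statements}

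\subsection*{Fixed Point Problem (FP)}
\begin{description}
\item[Input] A string $\alpha\in\Sigma^+$.
\item[Question] Is there a string $W$ with $\alpha W\approx W$?
\end{description}
Such a $W$ is a \emph{fixed point} of $\alpha$. Let $\Min(\alpha)$ be the set of irreducible fixed points of which no proper prefix is a fixed point. Then $W$ is a fixed point if and only if $W{\downarrow}$ has a prefix in $\Min(\alpha)$. So $\Min(\alpha)$ plays the role of a complete set of unifiers.

\medskip\noindent\underline{Example 1}: The system $\{ab\to ba,\ ac\to c\}$ is convergent, and no rule increases length. Every string $b^kc$ belongs to $\Min(a)$, which is therefore infinite.

\medskip\noindent\underline{Example 2}: Let $Q$ be a set of $s$ letters. Take the rules $a\#\to\#$ and $aaq\to qa$ for $q\in Q$, and let $n=2^m$. For all $q_1,\dots,q_m\in Q$,
\[
a^nq_1\cdots q_m\#\ \to^*\ q_1a^{n/2}q_2\cdots q_m\#\ \to^*\ q_1\cdots q_ma\#\ \to\ q_1\cdots q_m\#.
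\]
Hence $a^n$ has at least $n^{\log_2s}$ minimal fixed points. Each free choice of a letter uses up a constant fraction of what remains of $a^n$. We will see that no length-reducing convergent system allows more than logarithmically many such choices.

\subsection*{Conjugacy Problem}
\begin{description}
\item[Input] Strings $u,v\in\Sigma^*$, not both empty.
\item[Question] Is there a string $W$ with $uW\approx Wv$?
\end{description}
Such a $W$ is a \emph{conjugator}. FP is the case $v=\lambda$. The symmetric version of conjugacy, which also requires a $W'$ with $vW'\approx W'u$, amounts to two instances of this problem. In the \emph{uniform} version of either problem, $R$ is part of the input.

\section{Fixed Point Problem}

\subsection{Minimal Products for Length-Reducing Systems}

The treatment of monadic systems in~\cite{ACHNP}, which builds on~\cite{OND98}, uses the \emph{minimal products} of a string: the normal forms of its prefixes extended by at most one letter. We need an analogue in which the end of the prefix may be changed several times.

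\begin{defn}
An \emph{edit} is a pair $(x,y)$ such that, for some rule $l\to r$, $x$ is a proper prefix of $l$ and $y$ is a prefix of $r$. To apply it to a string $P$, follow the rightmost reduction $P=Y_0\Rightarrow Y_1\Rightarrow\cdots$ to the first $Y_j$ that ends with $x$, and replace that suffix by $y$. If there is no such $Y_j$, the edit does not apply.

Let $\MP_k(U)$ be the set of normal forms of the strings obtained from a prefix of $U$ by at most $k$ successive edits.
\end{defn}

There are at most $\sum_{l\to r}|l|^2\le\rho^2$ edits. Therefore
\begin{equation}\label{eq:size}
|\MP_k(U)|\le(|U|+1)(\rho^2+1)^k .
\end{equation}
All strings involved have length at most $|U|+k\delta$. So the set can be listed in time equal to the bound~\eqref{eq:size} multiplied by a polynomial in $|U|$, $k$ and $\rho$.

Consider the rightmost reduction of a string $UW$ to its normal form. A \emph{chain} is a sequence of steps $s_1,\dots,s_k$ in which $s_1$ consumes a token of $U$, and each $s_{i+1}$ consumes a token created by $s_i$. The \emph{depth} of a step is the least length of a chain ending in it, or $\infty$ if there is none. For $m\ge1$ put
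\[
\kappa(m)=\lfloor\delta\ln m\rfloor+1 .
\]

\begin{lem}\label{lem:depth}
If $|U|\le m$, then at most $|W|$ steps have depth greater than $\kappa(m)$.
\end{lem}

\begin{proof}
Let $d_k$ be the number of steps of depth greater than $k$. Since $R$ is length-reducing, $d_0\le|U|+|W|$.

Let $k\ge1$, and suppose that the steps of depth greater than $k$ create $g$ tokens in total. They then consume at least $g+d_k$ tokens. None of these belongs to $U$, and none was created by a step of depth less than $k$. There are $d_{k-1}-d_k$ steps of depth exactly $k$, and each creates at most $\delta-1$ tokens. Hence
\[
g+d_k\ \le\ |W|+g+(\delta-1)(d_{k-1}-d_k).
\]
This rearranges to $d_k-|W|\le(1-1/\delta)(d_{k-1}-|W|)$. Thus $d_k-|W|\le e^{-k/\delta}m$, which is less than $1$ for $k=\kappa(m)$.
\end{proof}

The next lemma recovers part of the reduction of $UW$ without any knowledge of $W$.

\begin{lem}\label{lem:replay}
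Suppose that a step $PlS\Rightarrow PrS$ of the rightmost reduction of $UW$, which contracts the displayed $l$, has depth at most $k$. Then $\nf{Pr}\in\MP_k(U)$.
\end{lem}

\begin{proof}
Take a chain $s_1,\dots,s_j$ ending in this step, with $j\le k$. Let $\tau_0$ be a token of $U$ consumed by $s_1$, and let $P_0$ be the prefix of $U$ preceding it. For $0<i<j$, let $\tau_i$ be a token created by $s_i$ and consumed by $s_{i+1}$, and let $P_i$ be the string to the left of $\tau_i$ just after $s_i$. Put $P_j=Pr$. It suffices to show that each $P_{i+1}$ is obtained from $P_i$ by one edit.

Every step made while $\tau_i$ is present, before $s_{i+1}$, lies entirely to its left or entirely to its right. When a step is made on the left, there is no redex on the right, and steps on the left cannot produce one. So all the steps on the right come first. By (R2), the others have the form
\[
Y_0\,\tau_i\,T\ \Rightarrow\ Y_1\,\tau_i\,T\ \Rightarrow\ \cdots\ \Rightarrow\ Y_p\,\tau_i\,T,
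\]
where $p\ge0$ and $P_i=Y_0\Rightarrow Y_1\Rightarrow\cdots\Rightarrow Y_p$. The step $s_{i+1}$ then contracts a redex $x\tau_iz$, where $Y_p=Yx$ and $z$ is a prefix of $T$.

Suppose that $Y_f$ ended with $x$ for some $f<p$. Then $x\tau_iz$ would be a redex of $Y_f\tau_iT$ ending to the right of every redex inside $Y_f$. This is impossible, since the rightmost redex of that string lies inside $Y_f$. Hence $Y_p$ is the first string in the rightmost reduction of $P_i$ that ends with $x$.

Finally, $P_{i+1}=Yy$ for a prefix $y$ of the right-hand side used by $s_{i+1}$. So $P_{i+1}$ is the result of applying the edit $(x,y)$ to $P_i$.
\end{proof}

We now isolate the part of an irreducible string that is affected by left multiplication.

\begin{defn}
Let $V$ be irreducible, and consider the rightmost reduction of $uV$. Write $V=AS$, where $S$ is the longest suffix of $V$ none of whose tokens is consumed. We call $A$ the \emph{active prefix} and $H(u,V)=\nf{uA}$ the \emph{head}. If $A\ne\lambda$, the step that consumes the last token of $A$ is the \emph{frontier step}.
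\end{defn}

\begin{lem}\label{lem:active}
With this notation:
\begin{itemize}
\item[(a)] $\nf{uV}=H(u,V)\,S$.
\item[(b)] The frontier step has the form $PlS\Rightarrow PrS$, with $\nf{Pr}=H(u,V)$.
\item[(c)] If $|\nf{uV}|\ge|V|$, then $|A|\le(\delta-1)|u|$, and hence $|H(u,V)|\le\delta|u|$.
\end{itemize}
\end{lem}

\begin{proof}
Every step takes place to the left of $S$. So every string of the reduction has the form $YS$ with $uA\to^*Y$, and the last such $Y$ is irreducible. This gives~(a). The last token of $A$ is adjacent to $S$ until it is consumed, which gives~(b).

Under the hypothesis of~(c) there are at most $|u|$ steps. At each moment, the longest suffix of $V$ with no consumed token is an irreducible suffix of the current string. The next redex starts to its left, and so shortens it by at most $\delta-1$.
\end{proof}

\begin{lem}\label{lem:rounds}
Let $W$ be irreducible, let $K,m\ge1$ satisfy $K|u|\le m$, and put $W_i=\nf{u^iW}$. Then
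\[
H(u,W_{i-1})\in\MP_{\kappa(m)}(u^i)
\]
for all but at most $|W|$ of the indices $i\in\{1,\dots,K\}$.
\end{lem}

\begin{proof}
By (R1), the rightmost reduction of $u^KW$ consists of $K$ \emph{rounds}, the $i$th being
\[
u^{K-i}\,uW_{i-1}\ \Rightarrow^*\ u^{K-i}\,W_i .
\]
Apply Lemma~\ref{lem:depth} with $U=u^K$. In all but at most $|W|$ rounds, every step has depth at most $\kappa(m)$. Let $i$ be such a round.

If the active prefix of $W_{i-1}$ is empty, the head is $u{\downarrow}$, which is in $\MP_0(u^i)$. Otherwise, remove the untouched prefix $u^{K-i}$ from the first $i$ rounds. This leaves the rightmost reduction of $u^iW$, and each step keeps its depth when we take $U=u^i$. The frontier step of the last round therefore has depth at most $\kappa(m)$. The claim follows from Lemmas~\ref{lem:replay} and~\ref{lem:active}(b).
\end{proof}

\subsection{Fixed Point Problem for Length-Reducing Convergent Systems}

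\begin{thm}\label{thm:fp}
Let $R$ be finite, length-reducing and convergent, and let $|\alpha|=n\ge1$. Then
\[
\Min(\alpha)\ \subseteq\ \bigcup_{i=1}^{\delta n}\MP_{\kappa(\delta n^2)}(\alpha^i).
\]
The set $\Min(\alpha)$ has at most $(\delta n)^{O(\delta\log\rho)}$ elements and can be computed from $R$ and $\alpha$ in time $(\delta n)^{O(\delta\log\rho)}$, with absolute implied constants. In particular, FP is in P for each fixed such $R$.
\end{thm}

\begin{proof}
Let $W\in\Min(\alpha)$, and write $W=AS$, where $A$ is the active prefix for the reduction of $\alpha W$. By Lemma~\ref{lem:active}(a),
\[
AS=\nf{\alpha W}=\nf{\alpha A}\,S .
\]
Thus $A$ is a fixed point. By minimality $A=W$, and so $H(\alpha,W)=W$. Lemma~\ref{lem:active}(c) gives $|W|<\delta n$.

Apply Lemma~\ref{lem:rounds} with $u=\alpha$, $K=\delta n$ and $m=\delta n^2$. Every $W_i$ equals $W$, so every head equals $W$. Since $K>|W|$, the inclusion follows.

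By~\eqref{eq:size}, the union has at most
\[
\delta n\,(\delta n^2+1)\,(\rho^2+1)^{\kappa(\delta n^2)}=(\delta n)^{O(\delta\log\rho)}
\]
elements. List them, and test each one and its prefixes by computing normal forms. Factors polynomial in $n$ and $\rho$ are absorbed by the stated bound, since $\delta n\ge2$.
\end{proof}

An invariant of a loop with several branches must be preserved by each branch. Call a common fixed point of $\alpha_1,\dots,\alpha_p$ \emph{minimal} if it is irreducible and no proper prefix of it is a common fixed point.

\begin{cor}
For each fixed finite, length-reducing and convergent system, the minimal common fixed points of $\alpha_1,\dots,\alpha_p\in\Sigma^+$ can be listed in time polynomial in $\sum_j|\alpha_j|$, even when $p$ is part of the input.
\end{cor}

\begin{proof}
An irreducible common fixed point has a prefix in each $\Min(\alpha_j)$. The longest of these prefixes is a common fixed point. So every minimal common fixed point lies in $\bigcup_j\Min(\alpha_j)$, and it is enough to test the members of this set.
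\end{proof}

\subsection{Fixed Point Problem for Monadic and Dwindling Systems}

For these two subclasses, the number of minimal fixed points is bounded independently of $\alpha$. Part~(b) below is implicit in the algorithm for dwindling systems in~\cite{ACHNP}, whose argument we reuse.

\begin{thm}
Let $R$ be finite and convergent, and let $\alpha\in\Sigma^+$.
\begin{itemize}
\item[(a)] If $R$ is monadic, then $|\Min(\alpha)|\le(\delta+1)(|\Sigma|+1)$.
\item[(b)] If $R$ is dwindling, then $|\Min(\alpha)|\le1$.
\end{itemize}
\end{thm}

\begin{proof}
If $\alpha\approx\lambda$, then $\Min(\alpha)=\{\lambda\}$. So assume that $\alpha$ is irreducible and nonempty. Then $\lambda$ is not a fixed point. For $W\in\Min(\alpha)$, let $W^-$ be $W$ without its last letter. Every reduction $\alpha W\to^*W$ consumes the last token of $W$, since otherwise $W^-$ would be a fixed point.

(a) Let $V$ be irreducible. Every string in a reduction of $\alpha V$ has the form $\alpha_{[1:j]}\,c\,V'$, where $c\in\Sigma\cup\{\lambda\}$ and $V'$ is the unconsumed suffix of $V$. This follows by induction, because no redex lies inside $\alpha_{[1:j]}$ or inside $V'$. The \emph{index} $j$ never increases, and one step lowers it by at most $\delta-1$.

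For $W\in\Min(\alpha)$, any reduction of $\alpha W$ to normal form therefore ends in $W=\alpha_{[1:j']}c'$, with $|W|-1\le j'\le|W|$. In particular, $W^-$ is a prefix of $\alpha$.

Suppose that the finite set $\Min(\alpha)$ is nonempty, and let $W_*$ be a longest member, of length $\ell$. For any $W\in\Min(\alpha)$, the string $W^-$ is a prefix of $W_*$. Reduce $\alpha W^-$ to its normal form $\alpha_{[1:j]}cV'$. The reduction of $\alpha W_*$ can begin with these same steps, so $j\ge\ell-1$.

The reduction of $\alpha W$ can also begin with these steps. Its next step must consume the last token of $W$, and leaves a string $\alpha_{[1:j_0]}c_0$ with $j_0\ge\ell-\delta$. From there the index descends to a value at most $\ell$, by at most $\delta-1$ at a time. Consequently $W=\nf{\alpha_{[1:i]}c''}$ for some $i$ with $\ell-\delta\le i\le\ell$ and some $c''\in\Sigma\cup\{\lambda\}$.

(b) If $Y$ is irreducible and $b$ is a letter, then $\nf{Yb}$ is either $Yb$ or a prefix of $Y$. Let $W=PS\in\Min(\alpha)$ with $S\ne\lambda$, and put $Y=\nf{\alpha P}$. Append the letters of $S$ to $Y$ one at a time, normalizing after each. This gives $W=Y'S'$, where $Y'$ is a prefix of $Y$ and $S'$ is a subsequence of $S$. The last letter triggers a step and is deleted, so $|S'|<|S|$ and $|Y'|>|P|$.

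The letter of $W$ following $P$ is thus the letter of $Y$ at position $|P|+1$, which depends only on $\alpha$ and $P$. But two distinct minimal fixed points would have different letters after their longest common prefix.
\end{proof}

\section{Conjugacy Problem}

For a conjugator $W$ the strings $\nf{u^iW}$ change from round to round, and a head need not be the whole string. We will recover the two ends separately and join them.

Reversing all rules of $R$ gives a length-reducing convergent system with the same $\delta$ and $\rho$. So the notions and lemmas of Section~1.1 have mirror images. Specifically, the leftmost reduction of $Vv$, for irreducible $V$, determines an \emph{active suffix} $B$ of $V$ and a \emph{tail} $T(V,v)=\nf{Bv}$. We write $\MP^{\mathrm{rev}}_k(U)$ for the mirror image of $\MP_k$: reverse $U$, form $\MP_k$ in the reversed system, and reverse the results.

We use the following fact of Lyndon and Sch\"utzenberger~\cite{LS62}: if $\gamma C=C\gamma'$ in $\Sigma^*$, then $\gamma=xy$ and $\gamma'=yx$ for some strings $x,y$.

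\begin{lem}\label{lem:splice}
Let $V$ be an irreducible conjugator for $u,v$ with $|\nf{uV}|\ge|V|$. Then there is a conjugator $XY$ such that $X$ is a prefix of $H(u,V)$ and $Y$ is a suffix of $T(V,v)$.
\end{lem}

\begin{proof}
Let $A$ and $B$ be the active prefix and the active suffix, and put $A'=\nf{uA}$ and $B'=\nf{Bv}$. The string $Z=\nf{uV}=\nf{Vv}$ is a conjugator, since $uZ\approx uVv\approx Zv$. By Lemma~\ref{lem:active}(a) and its mirror image, there are strings $S,S'$ with
\[
V=AS=S'B,\qquad Z=A'S=S'B'.
\]
If $|A'|+|B'|\ge|Z|$, then $S$ is a suffix of $B'$, and $Z$ has the required form.

Otherwise $Z=A'CB'$ for some $C$, and then $V=ACB'=A'CB$. Since $|Z|\ge|V|$, we have $|A'|\ge|A|$ and $|B'|\ge|B|$. Comparing the two factorizations of $V$ gives $A'=A\gamma$ and $B'=\gamma'B$ with $\gamma C=C\gamma'$. Write $\gamma=xy$ and $\gamma'=yx$. Then
\[
u\,AxB\ \approx\ A\gamma xB\ =\ Ax\gamma'B\ \approx\ AxB\,v .
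\]
We can take $X=Ax$ and $Y=B$.
\end{proof}

A linear bound on the length of a shortest conjugator is due to Narendran and Otto~\cite{NO85}. For completeness we derive the form we need.

\begin{cor}\label{cor:short}
A shortest conjugator $W$ for $u,v$ has length at most $\delta(|u|+|v|)$.
\end{cor}

\begin{proof}
$W$ is irreducible, and $|\nf{uW}|\ge|W|$ because $\nf{uW}$ is also a conjugator. By Lemma~\ref{lem:splice}, $|W|\le|H(u,W)|+|T(W,v)|$. Now apply Lemma~\ref{lem:active}(c) and its mirror image.
\end{proof}

\begin{thm}\label{thm:conj}
Let $R$ be finite, length-reducing and convergent, and let $n=|u|+|v|\ge1$. In time $(\delta n)^{O(\delta\log\rho)}$ one can find a conjugator for $u,v$ or determine that there is none. In particular, the conjugacy problem is in P for each fixed such $R$.
\end{thm}

\begin{proof}
Put $K=(n+1)(2\delta n+1)$ and $k=\kappa(Kn)$. For each $i\in\{1,\dots,K\}$, the algorithm tests every string $XY$ such that $X$ is a prefix of a member of $\MP_k(u^i)$ and $Y$ is a suffix of a member of $\MP^{\mathrm{rev}}_k(v^i)$. Since $k=O(\delta\log(\delta n))$, the time bound follows from~\eqref{eq:size}. We must show that some test succeeds if a conjugator exists.

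Let $W$ be a shortest conjugator. By Corollary~\ref{cor:short}, $|W|\le\delta n$. The strings
\[
W_i=\nf{u^iW}=\nf{Wv^i}
\]
are all conjugators. Let $G$ be the set of $i\in\{1,\dots,K\}$ with $|W_i|\ge|W_{i-1}|$. At an index in $G$ the length grows by at most $n$, and at any other index it drops by at least $1$. Hence
\[
0\ \le\ |W_K|-|W|\ \le\ n|G|-(K-|G|),
\]
and so $|G|\ge K/(n+1)>2|W|$.

Lemma~\ref{lem:rounds} and its mirror image each exclude at most $|W|$ indices. Some $i\in G$ therefore satisfies both
\[
H(u,W_{i-1})\in\MP_k(u^i)\quad\text{and}\quad T(W_{i-1},v)\in\MP_k^{\mathrm{rev}}(v^i).
\]
Lemma~\ref{lem:splice}, applied to $V=W_{i-1}$, gives a conjugator among the strings tested.
\end{proof}

\begin{cor}\label{cor:qp}
For finite, length-reducing and convergent systems whose left-hand sides have length bounded by a fixed constant, the uniform fixed point and conjugacy problems are decidable in time $L^{O(\log L)}$, where $L$ is the size of the input.
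\end{cor}

\section{Lower Bounds}

Both constructions in this section refine Example~2. In each, certain letters are \emph{control letters}. Every lhs has length at least two and contains exactly one control letter, in its last position. Moreover, no lhs is a suffix of another. There are consequently no overlaps, and the systems, being length-reducing, are convergent. Note also that a control letter at the very beginning of a string belongs to no redex.

\subsection{Number of Minimal Fixed Points}

Let $d,s\ge2$, and let $Q$ be a set of $s$ control letters. The system $R_{d,s}$ over $\{a,b\}\cup Q$ has the following rules for each $q\in Q$:
\[
a^{d+1}q\to a\,q\,a^{d-1},\qquad b\,a^jq\to q\,b\quad(1\le j\le d),\qquad b\,q\to q .
\]
Here $\delta=d+2$ and $\rho=O(sd^2)$. Call a set $F$ of fixed points \emph{complete} if every fixed point is congruent to a string in $F\Sigma^*$. The set $\Min(\alpha)$ is always complete.

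\begin{thm}\label{thm:lower}
Modulo $R_{d,s}$, every complete set of fixed points of $ba^{n-1}$, $n\ge1$, has at least $(n/d^2)^{(d-1)\ln s}$ elements. For $s\ge d$ and $n\ge d^4$, this is $(\delta n)^{\Omega(\delta\log\rho)}$.
\end{thm}

\begin{proof}
For $k\ge1$ put $f(k)=(d-1)\lfloor(k-1)/d\rfloor$, so that $f(k)<k$. Let $\beta_k=ba^{f(k)}$ for $k\ge1$, and let $\beta_0=\lambda$. Applying the first rule as often as possible, and then one of the others, gives
\[
ba^k\,q\ \to^*\ q\,\beta_k\qquad(k\ge0).
\]

We claim that an irreducible $W$ is a fixed point of $ba^k$ if and only if $W=qW'$, where $q\in Q$ and $W'$ is a fixed point of $\beta_k$. The ``if'' part follows from the display. Conversely, a fixed point must contain a control letter, so write $W=XqW'$ with $X\in\{a,b\}^*$. Since $Xq$ is irreducible, $X=a^j$ for some $j$. Then $\nf{ba^kW}=q\,\nf{\beta_{k+j}W'}$. Comparing this with $W$ gives $j=0$ and proves the claim.

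Let $m$ be the least number with $f^m(n-1)=0$. By the claim, the irreducible fixed points of $ba^{n-1}$ are exactly the irreducible strings with a prefix in $Q^{m+1}$. The rules preserve the sequence of control letters of a string. So if $V$ is a fixed point and $VZ\approx W\in Q^{m+1}$, then $W$ consists of the first $m+1$ control letters of $V$. A complete set therefore has at least $s^{m+1}$ elements.

To estimate $m$, put $c=d(d-1)$. From $f(k)\ge(1-1/d)(k-d)$ we get
\[
f(k)+c\ge(1-1/d)(k+c).
\]
Hence $c\ge(1-1/d)^m(n-1+c)$, and so $(d/(d-1))^m\ge n/d^2$. Since $\ln(d/(d-1))\le1/(d-1)$, we obtain $m\ge(d-1)\ln(n/d^2)$. This proves the first assertion. Under the additional hypotheses, $n/d^2\ge(\delta n)^{1/4}$ and $\log\rho=O(\log s)$, which gives the second.
\end{proof}

\subsection{Fixed Point Problem for Systems with Short Rules}

Theorem~\ref{thm:lower} limits algorithms that list fixed points. For the decision problem we use the \emph{Exponential Time Hypothesis} (ETH)~\cite{IP01}: there is an $\varepsilon>0$ such that 3-SAT on $N$ variables cannot be decided in time $O(2^{\varepsilon N})$.

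Let $h\ge1$. The control letters are $\#$ and one letter for each vector $q\in\{0,1\}^h$. The other letters are those of
\[
\Gamma=\{\square,\,t,\,0,\,1\}\cup\{p_{j,b}\mid1\le j\le h,\ b\in\{0,1\}\},
\]
together with a \emph{marked} copy $\bar x$ of each $x\in\Gamma$. Define $\varphi_q:\Gamma^2\to\Gamma$ as follows:
\begin{itemize}
\item[-] $\varphi_q(x,\square)=x$ for all $x\in\Gamma$;
\item[-] $\varphi_q(p_{j,b},t)$ is $1$ if the $j$th bit of $q$ is $b$, and $0$ otherwise;
\item[-] $\varphi_q(x,y)$ is the NAND of $x$ and $y$ when $x,y\in\{0,1\}$;
\item[-] all remaining values are $\square$.
\end{itemize}
The system $S_h$ has the rules
\[
x\,y\,q\to q\,\varphi_q(x,y),\qquad \bar x\,y\,q\to q\,\overline{\varphi_q(x,y)},\qquad \bar1\,\#\to\#
\]
for all $x,y\in\Gamma$ and $q\in\{0,1\}^h$. It has $\delta=3$ and $\rho=O(h^22^h)$.

For $\beta\in\Gamma^+$, let $\hat\beta$ be $\beta$ with its first letter marked. If $|\beta|$ is even, let $\Phi_q(\beta)$ be the result of cutting $\beta$ into consecutive pairs and applying $\varphi_q$ to each. Then
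\begin{equation}\label{eq:halve}
\hat\beta\,q\ \to^*\ q\,\widehat{\Phi_q(\beta)} .
\end{equation}

\begin{lem}\label{lem:sat}
Let $\beta\in\Gamma^+$ have length $2^k$. Then $\hat\beta$ has a fixed point modulo $S_h$ if and only if $\Phi_{q_k}(\cdots\Phi_{q_1}(\beta)\cdots)=1$ for some $q_1,\dots,q_k\in\{0,1\}^h$.
\end{lem}

\begin{proof}
If such vectors exist, then $q_1\cdots q_k\#$ is a fixed point by~\eqref{eq:halve}.

For the converse, we use induction on $k$. An irreducible fixed point must contain a control letter, so write it as $XcW'$, where $c$ is the first control letter. In a reduction of $\hat\beta XcW'$, the part preceding the first control letter changes only by losing letters at its right end. This part starts as $\hat\beta X$ and ends as $X$. So $X$, if nonempty, begins with a marked letter, and some suffix of $\hat\beta Xc$ is a redex.

That redex does not lie inside the irreducible string $Xc$, so $|X|\le1$. If $|X|=1$, the redex has length three and a marked middle letter, and there is no such lhs. Hence $X=\lambda$.

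If $c=\#$, the redex is $\bar1\#$, and so $k=0$ and $\beta=1$. If $c$ is a vector $q$, then $k\ge1$. In that case~\eqref{eq:halve} shows that $W'$ is a fixed point of $\widehat{\Phi_q(\beta)}$, and the induction hypothesis applies.
\end{proof}

\begin{thm}
Assume ETH.
\begin{itemize}
\item[(a)] For every $D\ge1$ there is a finite, length-reducing and convergent system with $\delta=3$ for which FP cannot be decided in time $O(n^D)$.
\item[(b)] Uniform FP for such systems cannot be decided in time $L^{o(\log L)}$.
\end{itemize}
The same statements hold for the conjugacy problem.
\end{thm}

\begin{proof}
Take a 3-SAT instance with $N\le mh$ variables and no repeated clauses. Name the variables $z_{i,j}$, where $1\le i\le m$ and $1\le j\le h$. A sequence $q_1,\dots,q_m$ encodes the assignment in which $z_{i,j}$ is the $j$th bit of $q_i$. Represent the literal ``$z_{i,j}=b$'' by the block
\[
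p_{j,b}\ \square^{\,2^{i-1}-1}\ t\ \square^{\,2^m-2^{i-1}-1}
\]
of length $2^m$. The maps $\Phi_{q_1},\dots,\Phi_{q_{i-1}}$ turn it into $p_{j,b}\,t$ followed by blanks. The map $\Phi_{q_i}$ replaces this pair by the truth value of the literal. After $\Phi_{q_m}$ only that truth value remains.

By repeating literals and clauses, write the instance as a perfect binary tree of $\wedge$ and $\vee$ gates with literals at the leaves. Writing $\uparrow$ for NAND, use
\[
x\wedge y=(x\uparrow y)\uparrow(x\uparrow y),\qquad x\vee y=(x\uparrow x)\uparrow(y\uparrow y).
\]
This doubles the depth and gives a perfect binary tree of NAND gates with $N^{O(1)}$ leaves. Let $\beta$ be the concatenation of the blocks of its leaves, so that $|\beta|=2^mN^{O(1)}$ is a power of two. The first $m$ maps evaluate the literals, and the remaining maps evaluate the tree, whichever vectors they use. By Lemma~\ref{lem:sat}, $\hat\beta$ has a fixed point if and only if the instance is satisfiable.

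For (a), fix $h>D/\varepsilon$ and take $m=\lceil N/h\rceil$. An $O(n^D)$ algorithm for $S_h$ would decide 3-SAT in time $2^{DN/h}N^{O(1)}$, contrary to ETH.

For (b), take $h=m=\lceil\sqrt N\,\rceil$. The instance $(S_h,\hat\beta)$ has size $L=2^{O(\sqrt N)}$ and can be built in time $2^{O(\sqrt N)}$. Time $L^{o(\log L)}$ would then be $2^{o(N)}$.

The last assertion holds because FP is a special case of conjugacy.
\end{proof}

\section*{Conclusion and Future Work}

Modulo a fixed finite, length-reducing and convergent system, the fixed points of a string are generated by polynomially many of them. These can be computed in polynomial time, and the same method decides conjugacy in polynomial time. The order of the exponent in the counting bound is optimal. The NP-hardness of the uniform problems requires left-hand sides of unbounded length, unless all of NP can be decided in quasi-polynomial time. For each fixed $\delta\ge3$, ETH implies that Corollary~\ref{cor:qp} is optimal up to the constant in the exponent.

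Two questions remain open here. Our algorithms are sequential, and we do not know whether the two problems are in NC for each fixed system. Also, our argument for common fixed points does not extend to common conjugators, because conjugators are not closed under right multiplication. It would be interesting to settle the complexity of solving several equations $u_jW\approx Wv_j$ simultaneously.

\end{document}
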